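\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ksdagg}{\textsc{KSDAgg}\xspace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\Xn}{\mathbb X_N}
\newcommand{\dd}{\mathrm d}
\newcommand{\var}{\mathrm{var}}
\newcommand{\test}{\Delta_\alpha^{\K}(\Xn)}

\title{A Short Proof of the Power Guarantee\\ for the KSD Aggregated Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Schrab, Guedj and Gretton on \ksdagg, a goodness-of-fit test which combines Kernel Stein Discrepancies (KSD) over several kernels.
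The theorem says that the test has the separation guarantee of its best kernel, up to a logarithmic factor.
Our proof estimates no quantile and imports no concentration inequality.
It consists of a short induction, a counting argument, and the inequalities of Markov and Chebyshev.
For the wild bootstrap, it gives the theorem in full, with an explicit constant and far fewer bootstrap replicates.
For the parametric bootstrap, we show that the published statement is false, and we prove a corrected one.
\end{abstract}

\section{Introduction}

A kernel test can have little power when its kernel is badly matched to the alternative.
Aggregation deals with this by running one test per kernel on the same data, at levels which are calibrated jointly by simulation.
\citet{sgg}, henceforth SGG, applied it to the Kernel Stein Discrepancy \citep[KSD;][]{chwialkowski,liu} and called the resulting goodness-of-fit test \ksdagg.

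This paper is about their main result (SGG, Theorem 3.3), a finite-sample condition under which \ksdagg has type II error at most $\beta$.
Two features make it more than an exercise on second moments.
The condition is only logarithmic in the level and in the weight of the kernel, and it applies to the test as implemented, with two batches of Monte Carlo replicates and a bisection.
We keep both features.

\paragraph{Related work.}
The proof of SGG follows the scheme of \citet{fromont}, \citet{albert} and \citet{mmdagg}.
It starts with a theorem for a single kernel.
There, the Monte Carlo quantile is compared with the exact bootstrap quantile through the Dvoretzky--Kiefer--Wolfowitz inequality \citep[Appendix E.4]{mmdagg}.
The exact quantile is bounded by the Rademacher chaos inequality of \citet[Corollary 3.2.6]{delapena}, and this random bound is in turn bounded with high probability.
The passage to several kernels relies on a lower bound on the level correction from \citet[Appendix E.9]{mmdagg}.
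\citet{agginc} extend the scheme to incomplete $U$-statistics, and \citet{unified} surveys the resulting theory.
\citet{hagrass} and \citet{kalinke} study the power of regularised and Nystr\"om KSD tests.
We know of no later, simpler proof of the theorem itself.

Individual steps have been improved in other settings.
\citet{ctt,cheap} and \citet{kimschrab} show that a single permutation test needs few replicates.
\citet{ziemann} removes the decoupling step from the proof of the Hanson--Wright inequality by \citet{rudelson}: he conditions on one variable at a time, compares with a Gaussian form, and uses rotational invariance.
Our Lemma~\ref{lem:chaos} also treats one variable at a time, but its induction stays within Rademacher chaoses and needs no Gaussian step.

We borrow several standard devices.
Step 1 of our main proof is the variance calculation of \citet{hoeffding} with the polarisation identity used by \citet{fromont} and SGG.
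Lemma~\ref{lem:correction} combines the counting of ranks under exchangeability \citep{romano} with the idea of bounding a tail through the probability that $r$ prescribed events all occur \citep{schmidt}.

\paragraph{Contributions.}
We prove the theorem for the wild bootstrap, in a stronger form (Theorem~\ref{thm:main} and Corollary~\ref{cor:sgg}).
The whole argument is in Appendices~\ref{proof:chaos}--\ref{proof:main}, and it is simpler in three places.
\begin{itemize}
\item The single-kernel theorem, the exact quantile and the Dvoretzky--Kiefer--Wolfowitz inequality are not needed. We apply Markov's inequality to the number of replicates which reach half the population value of the statistic.
\item The chaos inequality is proved in a few lines from $\cosh x\le e^{x^2/2}$.
\item The level correction is bounded by estimating one probability in two ways. This handles both batches and all kernels at once.
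\end{itemize}
The rest of the paper concerns the scope of the result.
SGG also state their theorem for the parametric bootstrap.
We give a counterexample to that statement (Proposition~\ref{prop:counter}) and prove it under an extra hypothesis (Theorem~\ref{thm:param}).
We also show that the setting of their application to Sobolev balls is incompatible with the Stein identity which they assume (Section~\ref{sec:sobolev}).

\section{Notation}

Let $p$ be a model density on $\R^d$, and let $\Xn=(X_i)_{i=1}^N$, with $N\ge2$, be i.i.d.\ with density $q$.
We test $p=q$ and write $\psi\coloneqq p-q$.
The \emph{Stein kernel} of a kernel $k$ is the symmetric function
\begin{align*}
h_k(x,y)\coloneqq{}&\nabla\log p(x)^\top\nabla\log p(y)\,k(x,y)+\nabla\log p(y)^\top\nabla_xk(x,y)\\
&+\nabla\log p(x)^\top\nabla_yk(x,y)+\sum_{i=1}^d\partial_{x_i}\partial_{y_i}k(x,y).
\end{align*}
The squared KSD, the second moment and the integral transform attached to it are
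\[
\mu_k\coloneqq\E_{q,q}[h_k(X,Y)],\qquad
C_k\coloneqq\E_{q,q}[h_k(X,Y)^2],\qquad
(T_kf)(y)\coloneqq\int h_k(x,y)f(x)\,\dd x,
\]
where the subscripts give the laws of the independent variables $X$ and $Y$.
The test statistic is
\[
U_k\coloneqq\frac1{N(N-1)}\sum_{i\ne j}h_k(X_i,X_j).
\]
The probability $\PP_q$ covers both the data and the bootstrap, and $\log$ is the natural logarithm.

\section{Construction of tests and bounds}

We recall the tests of SGG and state our results.
Assumptions are collected in Appendix~\ref{sec:assumptions} and proofs in Appendix~\ref{sec:proofs}.

\subsection{Single test}

A \emph{wild bootstrap} replicate of $U_k$ is
\[
\frac1{N(N-1)}\sum_{i\ne j}\epsilon_i\epsilon_j\,h_k(X_i,X_j)
\]
for independent uniform signs $\epsilon_i\in\{-1,1\}$.
A \emph{parametric bootstrap} replicate is $U_k$ computed on $N$ fresh draws from $p$.
Take replicates $\bar K_k^1,\dots,\bar K_k^{B_1}$ of either kind and set $\bar K_k^{B_1+1}\coloneqq U_k$.
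For $a\in[0,1)$, let $\widehat q^{\,k}_{1-a}$ be the $\lceil(B_1+1)(1-a)\rceil$-th smallest of these $B_1+1$ numbers.
The single test at level $a$ rejects when $U_k>\widehat q^{\,k}_{1-a}$.
We use the threshold only through the following restatement of its definition, which allows ties:
\begin{equation}\label{eq:rank}
x>\widehat q^{\,k}_{1-a}
\quad\Longleftrightarrow\quad
\#\big\{b\le B_1+1:\bar K_k^b\ge x\big\}\le a(B_1+1).
\end{equation}

Given the data, a wild replicate is a quadratic form in the signs.
The next lemma is the source of the logarithm in the power guarantee.

\begin{lemma}\label{lem:chaos}
Let $Z=\sum_{1\le i<j\le n}c_{ij}\epsilon_i\epsilon_j$ with real coefficients, and let $\sigma\coloneqq(\sum_{i<j}c_{ij}^2)^{1/2}$.
If $\sigma\le1/3$, then $\E e^Z\le e^\sigma$.
Consequently, for every $\sigma>0$ and every $t$, we have $\PP(Z\ge t)\le\exp\big(\frac13-\frac t{3\sigma}\big)$.
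\end{lemma}

\subsection{Aggregated test}

Let $\K$ be a finite collection of kernels, with weights $w_k>0$ such that $\sum_kw_k\le1$, and put $W\coloneqq\min_kw_k^{-1}$.
Draw a second batch of replicates $\widetilde K_k^1,\dots,\widetilde K_k^{B_2}$.
Given the data, the $B_1+B_2$ vectors $(\bar K_k^b)_{k\in\K}$ and $(\widetilde K_k^b)_{k\in\K}$ are i.i.d., whether or not the kernels share their random draws.

Say that the $b$-th vector of the second batch is \emph{flagged at $u$} if $\widetilde K_k^b>\widehat q^{\,k}_{1-uw_k}$ for some $k$.
Let $\widehat P_u$ be the proportion of that batch which is flagged at $u$.
Starting from the interval $[0,W]$, perform $B_3$ steps of bisection: the midpoint $u$ becomes the left endpoint if $\widehat P_u\le\alpha$, and the right endpoint otherwise.
The final left endpoint $\widehat u$ is the \emph{level correction}.
\ksdagg rejects, written $\test=1$, if
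\[
U_k>\widehat q^{\,k}_{1-\widehat uw_k}\quad\text{for some }k\in\K .
\]

\begin{lemma}\label{lem:correction}
Under the assumptions of Appendix~\ref{assump:parameters}, with either bootstrap, $\PP_q(\widehat u\le\alpha/8)\le\beta/2$.
\end{lemma}

We can now state the power guarantee.

\begin{theorem}\label{thm:main}
Under the assumptions of Appendices~\ref{assump:parameters} and~\ref{assump:densities}, \ksdagg with the wild bootstrap satisfies $\PP_q(\test=0)\le\beta$ as soon as, for some $k\in\K$,
\begin{equation}\label{eq:ours}
\|\psi\|_2^2\ \ge\ \|\psi-T_k\psi\|_2^2+\frac{256}{N}\max\left\{\frac M\beta,\ \log\Big(\frac1{\alpha w_k}\Big)\sqrt{\frac{C_k}{\beta}}\right\}.
\end{equation}
Here $M$ is an upper bound on $q$.
\end{theorem}

The assumptions of SGG, listed in Appendix~\ref{assump:sgg}, imply ours and include $C_k\ge1$.
Since $\log(1/(\alpha w_k))\ge1$ and $\beta<1$, their theorem follows at once.

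\begin{corollary}[SGG, Theorem 3.3, wild bootstrap]\label{cor:sgg}
Under the assumptions of Appendix~\ref{assump:sgg}, and with $C=256\max\{1,M\}$, \ksdagg with the wild bootstrap satisfies $\PP_q(\test=0)\le\beta$ as soon as
\begin{equation}\label{eq:sgg}
\|\psi\|_2^2\ \ge\ \min_{k\in\K}\left(\|\psi-T_k\psi\|_2^2+C\log\Big(\frac1{\alpha w_k}\Big)\frac{\sqrt{C_k}}{\beta N}\right).
\end{equation}
\end{corollary}

Theorem~\ref{thm:main} asks for $B_1$ linear in $\max_k(\alpha w_k)^{-1}$, whereas the requirement of SGG is quadratic.
For ten equally weighted kernels and $\alpha=\beta=0.05$, this means $9600$ replicates instead of more than $2.4$ million.

\subsection{Parametric bootstrap}

SGG assert that \eqref{eq:sgg} is also sufficient with the parametric bootstrap, for a constant $C$ depending on $M$ and $d$, provided that
\begin{equation}\label{eq:size}
N\ge\log\big(1/(\alpha w_k)\big)\sqrt{C_k}\qquad\text{for all }k\in\K.
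\end{equation}
However, parametric replicates are drawn from $p$, while $C_k$ is a moment under $q$.
Enlarging the kernel where $q$ has no mass can inflate the replicates without changing \eqref{eq:sgg} or \eqref{eq:size}.

\begin{proposition}\label{prop:counter}
Let $d=M=1$, $\alpha=1/20$ and $\beta=1/2$.
There are densities $p$ and $q$ with the following property.
For every $C>0$, there are a kernel $k$ and a sample size $N$ such that, with $\K=\{k\}$ and $w_k=1$, the assumptions of Appendix~\ref{assump:sgg} on the densities and the kernel hold, as do \eqref{eq:sgg} and \eqref{eq:size}.
Yet, with the parametric bootstrap, $\PP_q(\test=0)\ge0.99$ for all $B_1,B_2,B_3$ allowed by Appendix~\ref{assump:sgg}.
\end{proposition}

Some control of the Stein kernel under $p$ is therefore needed.
With such control, only the last step of our proof changes.

\begin{theorem}\label{thm:param}
Under the assumptions of Appendix~\ref{assump:param}, which bound the Stein kernels in terms of a constant $\kappa$, \ksdagg with the parametric bootstrap satisfies $\PP_q(\test=0)\le\beta$ as soon as \eqref{eq:sgg} holds with $C=2000\max\{1,M,\kappa\}$.
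\end{theorem}

For bounded Stein kernels, one may always take $\kappa=\max_k\|h_k\|_\infty$.
In that case, the published statement becomes true once $C$ is allowed to depend on this bound.
The Stein kernels in Proposition~\ref{prop:counter} are bounded, so the dependence on $\kappa$ cannot be removed.

\subsection{Bandwidth selection and restricted Sobolev balls}\label{sec:sobolev}

Corollary 3.4 of SGG, on bandwidth selection, is the case of their theorem in which $\K$ consists of rescalings of one kernel.
Corollary~\ref{cor:sgg} and Theorem~\ref{thm:param} apply to it directly.

Their Theorem 3.5 deduces rates over restricted Sobolev balls.
It concerns Gaussian kernels and a model with compact support $S$ and bounded score.
Boundary terms are known to obstruct the Stein identity on such domains \citep{xu}, and in this setting they always do.

\begin{proposition}\label{prop:compact}
Let $p$ have compact support $S$, let $\nabla\log p$ be bounded on $S$, and let $k$ be a Gaussian kernel.
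There is a $c>0$ such that $\mu_k\ge c$ for every density $q$ supported in $S$, including $q=p$.
\end{proposition}

The Stein identity would give $\mu_k=0$ at $q=p$.
So no model satisfies both the hypotheses of that theorem and the identity, which SGG assume throughout and use in its proof.

If the identity is dropped, their rate for \ksdagg (Theorem 3.5(ii)) still holds with the wild bootstrap, as we check in Appendix~\ref{proof:compact}.
It is uninformative, because for large $N$ the test then also rejects a true null with probability at least $1-\beta$.
Without the identity, we make no claim about their single-bandwidth rate, or about these rates for the parametric bootstrap.

\appendix

\section*{Supplementary material}

\section{Assumptions}\label{sec:assumptions}

\subsection{Assumptions on the parameters of the test}\label{assump:parameters}
\begin{itemize}
\item $\alpha\in(0,e^{-1})$ and $\beta\in(0,1)$. We write $r\coloneqq\lceil\log_2(2/\beta)\rceil\ge2$.
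\item $B_1\ge8r\max_k(\alpha w_k)^{-1}$, \ $B_2\ge4r/\alpha$ \ and \ $B_3\ge\log_2(4W/\alpha)$.
\end{itemize}

\subsection{Assumptions on the densities and kernels}\label{assump:densities}
\begin{itemize}
\item $\psi\in L^2(\R^d)$, $\|q\|_\infty\le M$, and $C_k<\infty$ for all $k\in\K$.
\item The Stein identity holds as in Section 2 of SGG: for all $k\in\K$, we have $\E_p[h_k(X,\cdot)]=0$ and $\E_{p,q}[h_k(X,Y)]=0$.
\end{itemize}

\subsection{Assumptions of SGG, for Corollary~\ref{cor:sgg} and Proposition~\ref{prop:counter}}\label{assump:sgg}
\begin{itemize}
\item The assumptions of Appendix~\ref{assump:densities} hold, and $C_k\ge1$ for all $k\in\K$.
\item $\alpha$, $\beta$ and $B_3$ are as in Appendix~\ref{assump:parameters}.
\item $B_1\ge12\big(\log(8/\beta)+\alpha(1-\alpha)\big)\max_k(\alpha w_k)^{-2}$ \ and \ $B_2\ge8\log(2/\beta)/\alpha^2$.
\item The kernels are $C_0$-universal and $\E_q\|\nabla\log(p/q)(X)\|_2^2<\infty$. For the wild bootstrap, each $h_k$ is Lipschitz. Our power bounds do not use this item.
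\end{itemize}
These conditions on $B_1$ and $B_2$ imply those of Appendix~\ref{assump:parameters}, because $r\le3\log(2/\beta)$ and $1/\alpha>2$.

\subsection{Assumptions for Theorem~\ref{thm:param}}\label{assump:param}
\begin{itemize}
\item The assumptions of Appendices~\ref{assump:parameters} and~\ref{assump:densities} hold, as does \eqref{eq:size}, and $C_k\ge1$ for all $k\in\K$.
\item For all $k\in\K$, we have $\sup_x\E_p[h_k(x,Y)^2]\le\kappa^2C_k$ and $\sup_{x,y}|h_k(x,y)|\le\kappa C_k$.
\end{itemize}
Only the second item goes beyond what SGG assume.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:chaos}}\label{proof:chaos}

We use induction on $n$.
The claim is trivial if $\sigma=0$, which covers $n=1$.
Otherwise, put $v\coloneqq\sum_{i<n}c_{in}^2$.
Averaging over $\epsilon_n$ turns the factor of $e^Z$ which contains it into
\[
\cosh\Big(\sum_{i<n}c_{in}\epsilon_i\Big)
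\le\exp\bigg(\frac12\Big(\sum_{i<n}c_{in}\epsilon_i\Big)^2\bigg)
=\exp\Big(\frac v2+\sum_{i<j<n}c_{in}c_{jn}\epsilon_i\epsilon_j\Big).
\]
Hence $\E e^Z\le e^{v/2}\,\E e^{Z'}$, where $Z'$ is the form in $n-1$ signs with coefficients $c_{ij}+c_{in}c_{jn}$.
By the triangle inequality and $\sigma\le1/3$, the Euclidean norm of these coefficients satisfies
\[
\sigma'\le\sqrt{\sigma^2-v}+v\le\sigma-\frac v{2\sigma}+v\le\sigma-\frac v2 .
\]
The induction hypothesis applies to $Z'$ and gives $\E e^Z\le e^{v/2+\sigma'}\le e^\sigma$.
The tail bound is Markov's inequality for $e^{Z/(3\sigma)}$.
\qed

\subsection{Proof of Lemma~\ref{lem:correction}}\label{proof:correction}

Until its left endpoint first moves, the bisection tries $W/2,W/4,\dots$ in turn.
Since $W/2>\alpha/4\ge2^{-B_3}W$, one of the first $B_3$ terms of this sequence, say $u$, lies in $(\alpha/8,\alpha/4]$.
The left endpoint never decreases, so $\widehat u\le\alpha/8$ forces $\widehat P_u>\alpha$.

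Let $F$ be the event that the first $r$ vectors of the second batch are all flagged at $u$.
We bound $\PP_q(F)$ from both sides.
Recall that a uniformly random subset of size $f$ of an $n$-element set contains $r$ prescribed elements with probability $\binom fr/\binom nr$.
This is at most $(f/n)^r$, and at least $((f-r)/n)^r$ when $f\ge r$.

By exchangeability of the second batch, the set of flagged vectors is uniform given its size.
Therefore
\[
\PP_q(F)\ge(\alpha-r/B_2)^r\,\PP_q(\widehat P_u>\alpha)\ge(3\alpha/4)^r\,\PP_q(\widehat P_u>\alpha).
\]

Now pool those $r$ vectors with the $B_1$ vectors of the first batch.
Call a member of the pool \emph{extreme for $k$} if at most $n_k\coloneqq uw_k(B_1+1)+r$ members, itself included, have a $k$-th coordinate at least as large as its own.
At most $n_k$ members are extreme for $k$, as one sees by considering the one with the smallest $k$-th coordinate.
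Since $|\K|\le\max_kw_k^{-1}$, the proportion of the pool which is extreme for some $k$ is at most
\[
\frac{\sum_kn_k}{B_1+r}\le u+\frac{r|\K|}{B_1}\le\frac{3\alpha}8 .
\]
On $F$, the $r$ added vectors are all extreme for some $k$, by \eqref{eq:rank}.
The pool is exchangeable, so $\PP_q(F)\le(3\alpha/8)^r$.
Comparing the two bounds gives $\PP_q(\widehat P_u>\alpha)\le2^{-r}\le\beta/2$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

Fix $k$ satisfying \eqref{eq:ours}.
Write $h,T,U,\mu,w$ for $h_k,T_k,U_k,\mu_k,w_k$, and put $\ell\coloneqq\log(1/(\alpha w))\ge1$.

\paragraph{Step 1: the statistic.}
The Stein identity gives $(T\psi)(y)=-\E_q[h(X,y)]$ and $\langle\psi,T\psi\rangle=\mu$.
Hence $\|\psi\|_2^2-\|\psi-T\psi\|_2^2=2\mu-\|T\psi\|_2^2$, and \eqref{eq:ours} implies
\begin{equation}\label{eq:signal}
\|T\psi\|_2^2\le2\mu
\qquad\text{and}\qquad
N\mu\ge128\max\big\{M/\beta,\ \ell\sqrt{C_k/\beta}\big\}.
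\end{equation}
The statistic $U$ is the average of $\binom N2$ terms $h(X_i,X_j)$, each with mean $\mu$ and variance at most $C_k$.
Each term shares one index with $2(N-2)$ others, with covariance at most $\E_q[(T\psi)(X)^2]\le M\|T\psi\|_2^2\le2M\mu$, and is independent of the rest.
Thus
\begin{equation}\label{eq:variance}
\var(U)\le\frac{8M\mu}N+\frac{4C_k}{N^2}.
\end{equation}

\paragraph{Step 2: three ways to fail.}
Let $R\coloneqq\#\{b\le B_1:\bar K_k^b\ge\mu/2\}$, and suppose that
\[
\widehat u>\alpha/8,\qquad U\ge\mu/2,\qquad R\le\alpha wB_1/16 .
\]
As $\alpha wB_1\ge16$, the number of $b\le B_1+1$ with $\bar K_k^b\ge U$ is then at most $1+R\le\alpha wB_1/8\le\widehat uw(B_1+1)$.
By \eqref{eq:rank}, the test rejects.
We bound the probabilities that the three conditions fail by Lemma~\ref{lem:correction}, by Chebyshev's inequality, and by Markov's inequality given the data, respectively.
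With $\rho\coloneqq\PP_q(\bar K_k^1\ge\mu/2\mid\Xn)$, we obtain
\begin{equation}\label{eq:three}
\PP_q\big(\test=0\big)\le\frac\beta2+\frac{4\var(U)}{\mu^2}+\E\min\{1,\,16e^\ell\rho\}.
\end{equation}

\paragraph{Step 3: one replicate.}
Given the data, $\bar K_k^1$ has the form in Lemma~\ref{lem:chaos}, with $c_{ij}=h(X_i,X_j)/\binom N2$.
In particular, $\E\sigma^2=C_k/\binom N2\le4C_k/N^2$.
If $\sigma=0$, then $\rho=0$.
Otherwise, the lemma gives $16e^\ell\rho\le e^{5\ell-\mu/(6\sigma)}$, because $16e^{1/3}\le e^4$.
For $L\ge2$ and $x>0$, we have $\min\{1,e^{L-x}\}\le(L/x)^2$, since $x^2e^{-x}$ decreases on $[2,\infty)$.
Therefore
\begin{equation}\label{eq:replicate}
\E\min\{1,\,16e^\ell\rho\}\le\E\bigg[\Big(\frac{30\,\ell\sigma}\mu\Big)^2\bigg]\le\frac{3600\,\ell^2C_k}{(N\mu)^2}.
\end{equation}
Substituting \eqref{eq:variance} and \eqref{eq:replicate} into \eqref{eq:three}, and using \eqref{eq:signal}, we conclude that
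\[
\PP_q\big(\test=0\big)\le\frac\beta2+\frac{32M}{N\mu}+\frac{3616\,\ell^2C_k}{(N\mu)^2}\le\frac\beta2+\frac\beta4+\frac\beta4=\beta .
\]
This proves the theorem.
\qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{proof:counter}

\paragraph{Construction.}
Take $p(x)=1/(\pi\cosh x)$, whose score is $-\tanh x$, and $q(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$.
Then $q\le1$ and $\psi\in L^2$.
Also $\E_q|(\log(p/q))'(X)|^2<\infty$, because $(q')^2/q=15x^2$ on $(-1,1)$.
Let $G(x,y)=e^{-(x-y)^2}$ and $f_1(x)=e^{-x^2}$, and let $f_2\neq0$ be smooth and supported in $[2,3]$.
For positive $A_0,A_1,A_2$, set
\[
k(x,y)\coloneqq A_0G(x,y)+A_1f_1(x)f_1(y)+A_2f_2(x)f_2(y).
\]
The reproducing kernel Hilbert space of $k$ lies in $C_0(\R)$ and contains that of $G$, so $k$ is $C_0$-universal.
With $g_i\coloneqq(f_ip)'/p$, its Stein kernel is
\[
h_k(x,y)=A_0h_G(x,y)+A_1g_1(x)g_1(y)+A_2g_2(x)g_2(y).
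\]
This function is bounded, and integration by parts gives the Stein identity.

\paragraph{The hypotheses hold.}
We have $\int g_1\psi=0$, because $g_1$ is odd and $\psi$ is even.
We have $\int g_2\psi=0$, because $\int g_2p=0$ and $g_2q=0$.
Hence $T_k\psi=A_0T_G\psi$, and
\[
\|\psi\|_2^2-\|\psi-T_k\psi\|_2^2=2A_0\mu_G-A_0^2\|T_G\psi\|_2^2 .
\]
The function $T_G\psi=-\E_q[h_G(X,\cdot)]$ has Gaussian decay, so its norm is finite.
Integration by parts gives $\mu_G=\iint G(x,y)\phi(x)\phi(y)\,\dd x\,\dd y$ with $\phi\coloneqq q'+q\tanh\ne0$.
The Gaussian has a positive Fourier transform, so $\mu_G>0$.

Fix $A_0$ small enough for the last display to be positive, and then $A_1$ large enough that $C_k\ge1$.
Neither $C_k$ nor $H\coloneqq\sup_{[-1,1]^2}|h_k|$ depends on $A_2$.
Given $C$, conditions \eqref{eq:sgg} and \eqref{eq:size} therefore hold for all large $N$, uniformly in $A_2$.

\paragraph{The test has almost no power.}
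A parametric replicate built from $X_1',\dots,X_N'$ equals $A_2V$ plus a term which does not depend on $A_2$, where
\[
N(N-1)V=\Big(\sum_ig_2(X_i')\Big)^2-\sum_ig_2(X_i')^2 .
\]
Under $p$, the bounded variable $g_2(X')$ has mean zero and positive variance.
By the central limit theorem and the law of large numbers, $\PP(V>0)\to\PP(\chi_1^2>1)>0.3$.
Fix $N$ so large that $\PP(V>0)>0.3$ and that \eqref{eq:sgg} and \eqref{eq:size} hold.
Then fix $A_2$ so large that a replicate exceeds $H$ with probability at least $1/4$.

Suppose that the test rejects.
Then $\widehat u>0$ by \eqref{eq:rank}, so $\widehat P_{\widehat u}\le1/20$ by the bisection rule.
Moreover $\widehat q^{\,k}_{1-\widehat u}<U_k\le H$, so every replicate of the second batch which exceeds $H$ is flagged at $\widehat u$.
At most a proportion $1/20$ of that batch can therefore exceed $H$.
This proportion has mean at least $1/4$ and variance at most $1/(4B_2)$.
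By Chebyshev's inequality, the test rejects with probability at most $25/(4B_2)$, which is below $0.01$ since $B_2\ge3200\log4$.
\qed

\subsection{Proof of Theorem~\ref{thm:param}}\label{proof:param}

We replace Lemma~\ref{lem:chaos} by a moment bound.
It is a weak form of the inequalities of \citet{glz}, and it has a direct proof.

\begin{lemma}\label{lem:moment}
Let $Y,Y_1,\dots,Y_N$ be i.i.d., and let $h$ be symmetric with $|h|\le H$.
Suppose that $\E h(x,Y)=0$ and $\E[h(x,Y)^2]\le\tau^2$ for all $x$.
Then, for every even $m\ge2$,
\[
\E\bigg[\Big(\sum_{i\ne j}h(Y_i,Y_j)\Big)^m\bigg]\le\big(emN\tau+m^2H\big)^m .
\]
\end{lemma}

\begin{proof}
Expand the power, and view each product as a multigraph with $m$ edges on the $v$ indices which occur in it.
If some vertex has degree one, the product has mean zero.
Otherwise, each component has at least as many edges as vertices, and so $v\le m$.
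In each component, keep a spanning tree and one further edge, and bound the other $m-v$ factors by $H$.

In a component with $v'$ vertices, the squared product over the tree has mean at most $\tau^{2(v'-1)}$, as one sees by integrating out leaves.
By the Cauchy--Schwarz inequality, the tree and the further edge together contribute at most $\tau^{v'}$.
The components are independent, so the whole product has mean at most $\tau^vH^{m-v}$.

The number of products with $v$ vertices is at most $\binom Nvv^{2m}\le(eN)^vv^{2m-v}\le(emN)^v(m^2)^{m-v}$.
Summing over $v\le m$ and comparing with the binomial expansion gives the claim.
\end{proof}

Let $k$ attain the minimum in \eqref{eq:sgg}, and keep the notation of Appendix~\ref{proof:main}.
Step 1 now gives \eqref{eq:variance} together with
\[
N\mu\ge1000\max\{1,M,\kappa\}\,\ell\sqrt{C_k}/\beta .
\]
Step 2 holds for either bootstrap.
As $C_k\ge1$, the second term of \eqref{eq:three} is at most $\beta/4$.

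Let $m$ be the smallest even integer with $m\ge\ell+\log(64/\beta)$.
Since $\log(1/\beta)\le2(\beta^{-1/2}-1)$, we have $m\le\ell+7+\log(1/\beta)\le8\ell/\sqrt\beta$.
Apply Lemma~\ref{lem:moment} with $\tau=\kappa\sqrt{C_k}$ and $H=\kappa C_k$, and then use \eqref{eq:size}:
\[
\big(\E[(\bar K_k^1)^m]\big)^{1/m}
\le\frac{2\kappa m\sqrt{C_k}}N\Big(e+\frac{m\sqrt{C_k}}N\Big)
\le\frac{176\,\kappa\ell\sqrt{C_k}}{\beta N}
\le\frac\mu{2e}.
\]
The replicate is independent of the data, so Markov's inequality gives $\rho\le e^{-m}\le\beta e^{-\ell}/64$.
The third term of \eqref{eq:three} is therefore at most $\beta/4$ as well.
\qed

\subsection{Proof of Proposition~\ref{prop:compact}}\label{proof:compact}

Let $k(x,y)$ be a positive multiple of $\exp(-\|x-y\|_2^2/\lambda^2)$.
In its reproducing kernel Hilbert space, put $\xi_i(x)\coloneqq\partial_i\log p(x)\,k(x,\cdot)+\partial_{x_i}k(x,\cdot)$, so that $h_k(x,y)=\sum_i\langle\xi_i(x),\xi_i(y)\rangle$.
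Choose a point $z$ with a large enough first coordinate that
\[
\xi_1(x)(z)=\Big(\partial_1\log p(x)+\frac{2(z_1-x_1)}{\lambda^2}\Big)k(x,z)\ge k(x,z)\qquad\text{for all }x\in S.
\]
By the reproducing property and the Cauchy--Schwarz inequality, every $q$ supported in $S$ satisfies
\[
\mu_k\ge\big\|\E_q\xi_1(X)\big\|^2\ge\frac{\big(\E_q[\xi_1(X)(z)]\big)^2}{k(z,z)}\ge\min_{x\in S}\frac{k(x,z)^2}{k(z,z)}>0 .
\]
The last bound does not depend on $q$.
\qed

\paragraph{Consequence for the aggregated rate.}
Theorem 3.5(ii) of SGG claims type II error at most $\beta$ when $\|\psi\|_2^2\ge C(N/\log\log N)^{-4s/(4s+d)}$, where $s$ is the Sobolev smoothness and $C$ does not depend on $N$.
Their collection always contains the Gaussian kernel with bandwidth $1/2$ and weight $6/\pi^2$.
For this kernel, $\mu_k\ge c$ and $h_k$ is bounded on $S\times S$, so $C_k=O(1)$ and $\var(U_k)=O(1/N)$.

Inequalities \eqref{eq:three} and \eqref{eq:replicate} use $\mu_k>0$ but not the Stein identity.
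With the wild bootstrap, they bound the probability of not rejecting by $\beta/2+O(1/N)$, uniformly over all $q$ supported in $S$, including $q=p$.
This is at most $\beta$ for all $N$ from some $N_0$ on.
For $3\le N<N_0$, no $q$ meets the separation condition once $C$ is large, because $\|\psi\|_2\le\|p\|_2+\sqrt M$.

\end{document}
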